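# Sharp Regret Rates for Learning POMDPs with Particle Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns a discounted POMDP from one trajectory must explore, filter and plan at once. For this problem Tan and Xu state a regret bound of order $T^{3/4}$, plus particle, rollout and QMDP errors, under Doeblin mixing. We determine the optimal exponent. With $A$ actions, discount $\gamma$, Doeblin constant $1-\rho$ and bounded transition densities, it is

$$\beta(\rho)=\max\Big\{\frac12,\ \frac{\log(A/\rho)}{\log\big(A/(\gamma\rho^2)\big)}\Big\}.$$

This is below $3/4$ when $A\gamma^3\rho^2<1$. When $A\gamma^3\rho^2>1$, our lower bound shows that no algorithm satisfies the $T^{3/4}$ bound as stated. For tabular POMDPs of any fixed size we obtain $\widetilde O(\sqrt T)$ regret at every discount, without mixing or observability. A multilevel planner reduces the particle and rollout errors to $\widetilde O(N^{-1/2})$ at cost $\widetilde O(N)$, for any fixed depth and any observation dimension.

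## 1 Introduction

Guarantees for learning POMDPs usually rest on informative observations. This gives polynomial sample complexity in episodic problems [2]. Together with ergodicity, it gives average-reward regret $\widetilde O(T^{2/3})$ [3] and $\widetilde O(\sqrt T)$ [4]. A second line of work assumes that the hidden state mixes and learns policies with finite memory [5, 6].

Tan and Xu [1] use mixing to analyze a complete pipeline of likelihood estimation, particle filtering and tree search with QMDP leaves. Their main theorem has a statistical term $\widetilde O(T^{3/4})$. Its particle error is $J^{-1/(2\kappa_{\rm pf})}$ for $J$ particles, where $\kappa_{\rm pf}\to\infty$ as $\gamma\to1$. Its rollout error is $N^{-1/(dd_o+2)}$ at depth $d$ with $d_o$-dimensional observations. No matching lower bounds are given. We therefore ask:

*What regret does mixing permit, and can a particle-based planner attain it?*

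### 1.1 Our Contributions

1. **The optimal exponent.** We prove regret $\widetilde O(T^{\beta(\rho)})$ and a matching lower bound. For general model classes, $\sqrt T$ regret is attainable exactly when $\gamma A\le1$, and in that case mixing is unnecessary.
2. **A correction.** The hard instances satisfy the assumptions of [1] and refute its Theorem 1 when $A\gamma^3\rho^2>1$.
3. **Square-root regret at every fixed size.** All tabular POMDPs of a given size can be learned with $\widetilde O(\sqrt T)$ regret.
4. **Monte Carlo rates for filtering and planning.** Both errors become $\widetilde O(N^{-1/2})$, with no binning of observations.

Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 states the results. The proofs are in Appendices B and C.

## 2 Problem Formulation

**Parameterized POMDP model.** There are $A\ge2$ actions, a state space $\mathcal S$ and a discount $\gamma\in(0,1)$. Put $V_{\max}=1/(1-\gamma)$. In model $\theta\in\Theta$, $S_1\sim b_0$, and action $a_t$ leads to the conditionally independent draws

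$$R_t\sim\mathcal R_\theta(\cdot\mid S_t,a_t),\qquad S_{t+1}\sim P_\theta(\cdot\mid S_t,a_t),\qquad O_{t+1}\sim Z_\theta(\cdot\mid S_{t+1}).$$

Rewards lie in $[0,1]$. The kernels $\mathcal R_\theta$ and $Z_\theta$ have densities with respect to fixed $\sigma$-finite measures. This allows deterministic rewards with countably many values. The true parameter is $\theta^\star\in\Theta$, written $\star$ in subscripts.

**Beliefs and values.** The history $h_t$ contains the actions, rewards and observations seen before choosing $a_t$. The belief $b^\theta_h$ is the law of the current state given $h$. This is the definition in [1], although the filter equations there omit the rewards. We write $V^\star_\theta$, $Q^\star_\theta$ and $V_\theta^\pi$ as functions of the history. Let $Q^S_\theta$ be the optimal action value of the fully observed MDP, and let

$$\Xi=\sup_{\theta,b}\Big(\int\max_aQ^S_\theta(s,a)\,b(ds)-\max_a\int Q^S_\theta(s,a)\,b(ds)\Big)$$

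be the Jensen gap of [1].

**Model complexity.** Fix a finite net $\Theta_T\subseteq\Theta$ with the following property. Each $\theta\in\Theta$ has some $\theta'\in\Theta_T$ such that, under every policy, their laws of the first $2T$ rounds are within $1/T$ in total variation. Put $\Lambda=1+\log|\Theta_T|$. We assume $T\ge\max(3,V_{\max},\Lambda)$.

## 3 The PF-OPS Algorithm

**Approximate planning.** Given $\theta$ and $h$, a planner returns random values $\widehat Q_\theta(h,a)\in[0,V_{\max}]$, using fresh randomness at each call. Its error is

$$\zeta=\sup_{\theta,h}\ \mathbb E\max_a\big|\widehat Q_\theta(h,a)-Q^\star_\theta(h,a)\big|,$$

where $h$ ranges over the histories possible under $\theta$. The policy $\pi_\theta$ calls the planner each round and acts greedily. At an impossible history it plays a fixed action. Appendix B gives our particle planner, which has depth $d$ and budget $N$.

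**Learning.** We use optimistic posterior sampling [7, 8], redrawing the model at geometric times as in [9]. The environment is never reset.

> **Algorithm 1 (PF-OPS), with step size $\eta$.** Let $p_1$ be uniform on $\Theta_T$. In episode $e=1,2,\dots$, starting from the current history $h$:
>
> 1. Compute $U_e(\theta)=\max_a\widehat Q_\theta(h,a)$ for each $\theta$ in the support of $p_e$.
> 2. Independently draw $\theta_e\sim p_e$ and a length $\tau_e$ with $\Pr(\tau_e\ge k)=\gamma^{k-1}$.
> 3. Follow $\pi_{\theta_e}$ for $\tau_e$ rounds.
> 4. Set $p_{e+1}(\theta)\propto p_e(\theta)\exp(\eta U_e(\theta))\,\mathcal L_e(\theta)^{1/2}$, where $\mathcal L_e(\theta)$ is the likelihood of the episode's rewards and observations given $h$ and the actions.
>
> If all weights vanish, play a fixed action from then on.

## 4 Error Analysis and Regret Guarantee

We use the criterion of [1],

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(V^\star_\star(h_t)-V_\star^{\pi_t}(h_t)\big),$$

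where $\pi_t$ is the learner's policy from round $t$ onward. The appendix of [1] instead freezes the current model in $\pi_t$. Under that reading our upper bounds grow by a factor $O(\log T)$, and the lower bound is unchanged.

At the start of an episode with $\theta_e=\theta$, the loss splits as

$$V^\star_\star-V_\star^{\pi_\theta}=\underbrace{V^\star_\star-V^\star_\theta}_{\text{(A) optimism}}+\underbrace{V^\star_\theta-V_\theta^{\pi_\theta}}_{\text{(B) planning}}+\underbrace{V_\theta^{\pi_\theta}-V_\star^{\pi_\theta}}_{\text{(C) model error}}.\tag{1}$$

This decomposition is from [1]. The factor $\exp(\eta U_e)$ controls (A), and (B) is at most $2V_{\max}\zeta$. Term (C) determines the exponent.

### 4.1 Assumptions and main result

Each assumption is used only where it is named.

**Assumption 1 (Mixing and bounded transition density).** There are $\varepsilon\in(0,1)$, $K\ge1$ and probability measures $\nu,\mu$ such that $\varepsilon\nu\le P_\theta(\cdot\mid s,a)\le K\mu$ for all $\theta,s,a$. Put $\rho=1-\varepsilon$.

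The lower bound is the Doeblin condition of [1]. The upper bound is automatic for finite $\mathcal S$, with $K=|\mathcal S|$. It is not listed in [1], but the particle-filter lemma invoked there requires such a bound.

**Assumption 2 (Filter accuracy).** For each $\theta$, each possible $h$ and each $J\le N$, a fresh filter run of cost $O(m_fJ)$ returns a random probability measure $b^J$ with

$$\|b^J(\varphi)-b^\theta_h(\varphi)\|_{L^2}\le C_f\operatorname{osc}(\varphi)/\sqrt J$$

for every bounded $\varphi$, where $C_f\ge1$. Signals simulated from $b^J$ are possible after $h$.

This is the standard test-function bound, which is also the input to the particle analysis of [1]. Appendix B recalls when it holds.

**Theorem 1 (End-to-end regret).** *With the step size in Proposition 2, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le CV_{\max}^3\,\mathcal E_T+8V_{\max}T\zeta,$$

*where $C$ is an absolute constant and $\mathcal E_T$ may be chosen as follows.*

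*(a) For every model class,* $\ \mathcal E_T=A\,(\log T)\,\Lambda^{1-\beta(1)}\,T^{\beta(1)}$.

*(b) Under Assumption 1,* $\ \mathcal E_T=AK(\log T)^3\,\Lambda^{1-\beta(\rho)}\,T^{\beta(\rho)}$.

*(c) If $\mathcal S$ is finite and $P_\theta,Z_\theta,\mathcal R_\theta$ are affine in $\theta\in\Theta\subseteq\mathbb R^D$, then*

$$\mathcal E_T=\sqrt{|\mathcal S|\,(7V_{\max}\log T)^D\,\Lambda T}.$$

*Under Assumption 2, with $N$ a power of $4$, the planner of Appendix B has*

$$\zeta\le\underbrace{\frac{C_fV_{\max}\sqrt A\,\big(25A\log_4(4N)\big)^{d/2}}{\sqrt N}}_{\text{particles and rollouts}}+\underbrace{\gamma^{d+1}V_{\max}\Xi}_{\text{QMDP bias}},\tag{2}$$

*and one call costs $O\big((m_f+A)\,N\,(4A\log_4(4N))^d\big)$.*

**Reading the bound.** If $\gamma A\le1$, part (a) gives $\widetilde O(\sqrt T)$. Part (c) covers the class of all tabular POMDPs of a given size with finitely many reward values. There $D$ is the number of table entries and $\Lambda=O(D\log(DT))$.

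| Term | Stated in [1] | Theorem 1 |
|---|---|---|
| Statistical, general class | $T^{3/4}$ (false if $A\gamma^3\rho^2>1$) | $T^{\beta(\rho)}$, optimal |
| Statistical, fixed tabular size | $T^{3/4}$, with mixing | $T^{1/2}$, without mixing |
| Particles, per round | $J^{-1/(2\kappa_{\rm pf})}$ | $J^{-1/2}$, with $J=N$ |
| Rollouts, continuous observations | $N^{-1/(dd_o+2)}$ | $N^{-1/2}$ |
| QMDP bias, per round | $\gamma^{d+1}V_{\max}^2\Xi$ | same order |

**Technical challenges.** Mixing erases the state's memory at rate $\rho$, but the learner does not see the regeneration times. The filter need not forget at that rate, so we cannot simply truncate the history. We use a renewal identity instead. Given the last $\ell$ steps, the prediction error is nearly linear in $\ell+1$ features of the earlier history.

The remainder in this linear model has size $\rho^\ell$. A direct least-squares argument would multiply it by $A^{\ell/2}$. We avoid that factor by spanning each feature vector with independently resampled histories.

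### 4.2 Understanding the exponent

**Theorem 2 (Lower bound).** *Fix $A\ge2$, $\gamma\in(0,1)$ and $\rho\in(0,1]$. For all large $T$ there is a finite class $\Theta$ with the following properties:*

- *$\log|\Theta|=O(\log T)$ and $|\mathcal S|=O(\log^2T)$;*
- *there is a single observation, and all models share one deterministic reward function;*
- *$P_\theta(\cdot\mid s,a)\ge(1-\rho)\nu$ for a common $\nu$.*

*For every learner,*

$$\max_{\theta^\star\in\Theta}\mathrm{Reg}_T\ge c\,T^{\beta(\rho)}/\log^2T .$$

*The constants depend only on $A,\gamma,\rho$.*

Thus $\beta(\rho)$ is the smallest exponent in any bound with polynomial dependence on $\Lambda$ and $K$. Likewise, $\beta(1)$ is the smallest exponent without mixing.

The hard instance hides a key of $L$ actions. A correct key pays about $\rho^L$, and a wrong one costs the same amount at its last step. Finding the key takes about $A^L\rho^{-2L}$ trials, at a total cost of $(A/\rho)^L$. Ignoring it costs about $T(\gamma\rho)^L$. Equating these costs gives $\beta(\rho)$.

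**Remark 1 (Relation to [1]).** For $\rho<1$ these classes satisfy Assumption 1 of [1], with $g_{\min}=g_{\max}=1$. The constant $C_{\rm est}$ in its Theorem 1 is then polylogarithmic in $T$. Taking $d$, $J$ and $N$ large would give regret $\widetilde O(T^{3/4})$, contradicting Theorem 2 whenever $A\gamma^3\rho^2>1$. For example, $A=3$, $\gamma=0.8$ and $\rho=0.95$ give $\beta(\rho)\approx0.807$.

A step that fails is the trajectory coverage lemma of [1]. Uniform exploration enters a given key with probability $A^{-L}$, and mixing does not remove this factor.

## 5 Discussion

Mixing lowers the regret exponent, but the threshold $\gamma A=1$ for $\sqrt T$ regret does not depend on it. Above that threshold, the hard tabular instances must grow with $T$, since every fixed size admits $\widetilde O(\sqrt T)$ regret.

**Limitations.** Algorithm 1 evaluates exact likelihoods and calls the planner for every model in the net. It is therefore more expensive than the likelihood maximization in [1], and we report no experiments. The power of the logarithm in part (c) grows with $D$. For infinite state spaces with a Doeblin condition but no density bound, we show only that the exponent lies in $[\beta(\rho),\beta(1)]$. This determines it when $\gamma A\le1$.

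## References

1. K. Tan and Z. Xu. From POMDP theory to deep RL with particle filters. arXiv:2610.27575, 2026.
2. Q. Liu, A. Chung, C. Szepesvári and C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
3. Y. Xiong, N. Chen, X. Gao and X. Zhou. Sublinear regret for learning POMDPs. arXiv:2107.03635.
4. A. Russo, A. M. Metelli and M. Restelli. Spectral learning for infinite-horizon average-reward POMDPs. NeurIPS, 2025. See also arXiv:2501.18790.
5. P. Jordan and M. Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024.
6. J. Huang, Z. Zhang, A. Velasquez, N. D. Bastian and J. Liu. Finite-time convergence and regret guarantees for neural reinforcement learning in POMDPs. arXiv:2611.07069.
7. T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.
8. A. Agarwal and T. Zhang. Model-based RL with optimistic posterior sampling. arXiv:2206.07659.
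9. W. Xu, S. Dong and B. Van Roy. Posterior sampling for continuing environments. arXiv:2211.15931.
10. M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
11. Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. ICML, 2023.
12. Y. Sun, G. Wang and J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120.
13. B. Şen, Y. Hu and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.
14. P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.
15. J. Karjalainen, A. Lee, S. S. Singh and M. Vihola. On the forgetting of particle filters. arXiv:2309.08517.
16. M. Lim, T. Becker, M. Kochenderfer, C. Tomlin and Z. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. JAIR, 2023.
17. D. Kong and V. Indelman. Finite-time analysis of MCTS in continuous POMDP planning. arXiv:2605.07703.
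18. D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
19. T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
20. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
21. A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
22. S. Bubeck and R. Munos. Open loop optimistic planning. COLT, 2010.

## Appendix A Further Related Work

**Learning.** Jordan and Kamgarpour [5] treat discounted tabular POMDPs with positive transition and observation probabilities. They find an $\epsilon$-optimal policy from $\epsilon^{-(2+c)}$ samples, with a model-dependent $c>0$, using a computationally simpler method. Theorem 1(c) is a regret bound with neither an excess exponent nor a positivity assumption. The results in [3, 4] concern average reward and are not implied by ours.

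Combination locks are a standard source of lower bounds [21]. Bubeck and Munos [22] found a related threshold, at $\gamma\sqrt A=1$, for simple regret in open-loop planning.

**Planning.** Sparse particle trees [16] and adaptive partitions [17] give guarantees with continuous observations. Our planner applies multilevel Monte Carlo [10] in its nested form [11–13]. The estimator is an adaptation of that work, with the filter's particle count tied to the level.

**Proof tools.** Proposition 2 follows the potential method of [7, 8]. Lemma 1 is a coverability argument in the sense of [19]. Lemma 2 uses barycentric spanners [20] and the leave-one-out argument of sample compression. Part (c) uses the trace inequality of [18].

## Appendix B Multilevel Planning Subroutine

**The filter.** For finite $\mathcal S$, sampling from the exact belief satisfies Assumption 2. For general $\mathcal S$, suppose that $\varepsilon\nu\le P_\theta\le K\nu$, and that the observation and reward densities each vary by at most a factor $G$ across states. Two standard facts then hold for every fixed history [14, Ch. 4 and Theorem 7.4.4; 15, Section 2].

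- Exact filters with different initial laws are within $(1-\varepsilon^2/K^2)^m$ in total variation after $m$ steps.
- The bootstrap approximation of the predictive law has $L^2$ error $O\big((K/\varepsilon)^3G^2\operatorname{osc}(\varphi)/\sqrt J\big)$, uniformly in time.

Weighting by the last observation costs another factor $O(G)$. A fresh run over the last $m_f=O((K/\varepsilon)^2\log(2N))$ rounds therefore gives $C_f=O((KG/\varepsilon)^3)$.

**The estimator.** Fix $\theta$. Define $\widehat Q_{\ell,n}(h,\cdot)$ and $\widehat V_{\ell,n}=\max_a\widehat Q_{\ell,n}$ recursively. Each call first runs a fresh filter on $h$ with $J=4^n$.

If $\ell=0$, return $b^J(Q^S_\theta(\cdot,a))$. Otherwise, do the following for each action $a$.

1. For $i=0,\dots,n$, draw $4^{n-i}$ independent signals $Y=(R,O)$, each by sampling a state from $b^J$ and simulating action $a$.
2. For each signal at level $i$, compute $X_i-X_{i-1}$, where $X_j=R+\gamma\widehat V_{\ell-1,j}(h,a,Y)$ and $X_{-1}=0$.
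3. Add the $n+1$ level averages and clip the result to $[0,V_{\max}]$.

The planner returns $\widehat Q_{d,n_0}$, where $N=4^{n_0}$.

**Proposition 1.** *Under Assumption 2, this planner satisfies (2) and the cost bound in Theorem 1.*

*Proof.* Define the exact targets by $Q_0(h,a)=b_h^\theta(Q^S_\theta(\cdot,a))$, $V_\ell=\max_aQ_\ell$, and $Q_\ell(h,a)=\mathbb E_\theta[R+\gamma V_{\ell-1}(h,a,Y)\mid h,a]$. The Bellman equation for $Q^S_\theta$ gives $0\le Q_0-Q_1\le\gamma\Xi$. As in [1], contraction then gives $\|Q_d-Q_\theta^\star\|_\infty\le\gamma^{d+1}V_{\max}\Xi$.

Put $c_\ell=\sqrt A\,C_fV_{\max}(25A(n_0+1))^{\ell/2}$. We claim that for all $h$ and $n\le n_0$,

$$\big\|\max_a|\widehat Q_{\ell,n}(h,a)-Q_\ell(h,a)|\big\|_{L^2}\le c_\ell2^{-n}.$$

For $\ell=0$ this follows from Assumption 2, since a maximum over actions costs a factor $\sqrt A$. For $\ell\ge1$, fix $a$ and put $\varphi(s)=\mathbb E_\theta[R+\gamma V_{\ell-1}(h,a,Y)\mid s,a]$. Before clipping, there are three errors.

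- The function $\varphi$ does not depend on the particles, and $b_h^\theta(\varphi)=Q_\ell(h,a)$. The filter error is therefore at most $C_fV_{\max}2^{-n}$ in $L^2$.
- Given $b^J$, the level means telescope. Their sum is within $c_{\ell-1}2^{-n}$ of $b^J(\varphi)$.
- Given $b^J$, we have $\|X_i-X_{i-1}\|_{L^2}\le3c_{\ell-1}2^{-i}$. The conditional variance is therefore at most $9c_{\ell-1}^2(n+1)4^{-n}$.

The total is at most $5c_{\ell-1}\sqrt{n+1}\,2^{-n}$. Clipping does not increase it, and the maximum over actions costs $\sqrt A$. This proves the claim.

A call with indices $(\ell,n)$ costs at most $w_\ell4^n$, where $w_0=O(m_f+A)$ and $w_\ell=4A(n_0+1)w_{\ell-1}$. Indeed, the filter costs at most $w_04^n$, and each pair of an action and a level costs at most $3w_{\ell-1}4^n$. ∎

## Appendix C Detailed Error Analysis and Proofs

Write $V=V_{\max}$ and $\delta_t=V^\star_\star(h_t)-Q^\star_\star(h_t,a_t)\in[0,V]$. Telescoping the Bellman equation gives, for every policy $\pi$,

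$$V^\star_\star(h_t)-V^\pi_\star(h_t)=\mathbb E^\pi\Big[\sum_{i\ge0}\gamma^i\delta_{t+i}\,\Big|\,h_t\Big].\tag{3}$$

For the upper bounds we may assume $\theta^\star\in\Theta_T$. To see this, note that $\mathbb EV^{\pi_t}_\star(h_t)$ is the expected discounted reward from round $t$ under one policy. Similarly, $\mathbb EV^\star_\star(h_t)$ is a supremum of such expectations. Replacing $\theta^\star$ by its net point changes each by at most $V/T+V\gamma^T$. The regret thus changes by at most $4V^2$.

### C.1 Reduction to the model error

Condition on the past at the start of an episode, and write $p=p_e$. Record the next $k$ rounds as a word $x=x_{1:k}$, whose letters are $x_i=(o_i,a_i,r_i)$. The observation $o_1$ is already known and is omitted.

Let $F_\theta(x)$ be the density of the signals in $x$ under $\theta$, given the past and the actions in $x$. Let $\pi(x)\in[0,1]$ be the product of the probabilities that policy $\pi$ assigns to those actions. The word then has density $\pi F_\theta$.

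Integrals over words include summation over actions. For the word density $F$ of any POMDP, any prefix $u$, and words $w$ of a fixed length,

$$\int F(w)\,dw=A^{|w|},\qquad\int\pi(uw)F(w)\,dw=\pi(u).\tag{4}$$

Put $\bar\pi(x)=\sum_\theta p(\theta)\pi_\theta(x)$. On words of length $k$, define

$$\mathsf{TV}_k=\sum_\theta p(\theta)\int\pi_\theta\,(F_\star-F_\theta)_+,\qquad I_k=\frac12\sum_\theta p(\theta)\int\bar\pi\,\big(\sqrt{F_\theta}-\sqrt{F_\star}\big)^2 .$$

Both are nondecreasing in $k$, by data processing.

Let $I(\theta)=1-\mathbb E\sqrt{\mathcal L_e(\theta)/\mathcal L_e(\theta^\star)}$ be the squared Hellinger distance for the whole episode. Put $I=\sum_\theta p(\theta)I(\theta)$. Conditioning on $\tau_e$ and applying data processing gives, for every $k$,

$$I\ge(1-\gamma)\sum_{j\ge1}\gamma^{j-1}I_j\ge\gamma^{k-1}I_k.\tag{5}$$

Since rewards lie in $[0,1]$, the average of term (C) satisfies

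$$\mathsf C:=\sum_\theta p(\theta)\big(V^{\pi_\theta}_\theta-V^{\pi_\theta}_\star\big)\le\sum_{k\ge1}\gamma^{k-1}\mathsf{TV}_k.\tag{6}$$

**Proposition 2.** *Suppose that $\mathsf C\le\sqrt{\Gamma I}+\alpha$ for every history and every $p$, where $\Gamma\ge V^2$ and $\alpha\ge0$. Put $\bar n=2T/V$ and $\eta=\min\{1/(2V),\sqrt{\Lambda/(\Gamma\bar n)}\}$. Then*

$$\mathrm{Reg}_T\le3\sqrt{2V\Gamma\Lambda T}+2T\alpha+2V^2\Lambda+V^3+8VT\zeta .$$

*Proof.* Let $n$ be the number of episodes that start by round $T$. Then $\mathbb En=1+(1-\gamma)(T-1)\le\bar n$, and the event $\{e\le n\}$ is determined before episode $e$. Put

$$\Delta_e(\theta)=U_e(\theta)-U_e(\theta^\star),\qquad X_e=\sum_\theta p_e(\theta)\exp(\eta\Delta_e(\theta))\sqrt{\mathcal L_e(\theta)/\mathcal L_e(\theta^\star)}.$$

Since $p_{e+1}(\theta^\star)=p_e(\theta^\star)/X_e$,

$$\sum_{e\le n}(1-X_e)\le-\sum_{e\le n}\log X_e\le\Lambda.$$

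Let $\bar\Delta_e$ be the $p_e$-average of $\Delta_e$, and let $I^{(e)}$ be the value of $I$ in episode $e$. For $|y|\le1/2$ we have $1/2\le\exp(y)\le1+y+y^2$. Given the past, $U_e$ is independent of the episode, so

$$\mathbb E[X_e\mid\text{past},U_e]=\sum_\theta p_e(\theta)\exp(\eta\Delta_e(\theta))(1-I(\theta))\le1+\eta\bar\Delta_e+\eta^2V^2-\tfrac12I^{(e)}.$$

Consequently,

$$\mathbb E\sum_{e\le n}\Big(\frac{I^{(e)}}{2\eta}-\bar\Delta_e\Big)\le\frac\Lambda\eta+\eta V^2\bar n.$$

Let $\mathrm{reg}_e$ be the $p_e$-average of (1). Its three terms are bounded as follows.

- Term (A) is at most $-\mathbb E[\bar\Delta_e\mid\text{past}]+2\zeta$.
- Term (B) is at most $2V\zeta$. This is (3) in model $\theta$, since each greedy action has expected gap at most $2\zeta$.
- Term (C) is at most $I^{(e)}/(2\eta)+\eta\Gamma/2+\alpha$.

Hence

$$\mathcal G:=\mathbb E\sum_{e\le n}\mathrm{reg}_e\le\frac\Lambda\eta+\bar n(2\eta\Gamma+\alpha+4V\zeta)\le2V\Lambda+3\sqrt{\Gamma\Lambda\bar n}+\bar n(\alpha+4V\zeta).$$

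By (3) and the law of $\tau_e$, $\mathrm{reg}_e$ is the conditional expectation of the sum of $\delta_t$ over episode $e$. Thus $\mathbb E\sum_{t\le T}\delta_t\le\mathcal G$. Summing (3) over $t\le T$ gives $\mathrm{Reg}_T\le V\mathcal G+V^3$, as required. ∎

If $\pi_t$ is frozen, an episode starting at round $t$ contributes $\sum_{i\ge0}(i+1)\gamma^i\,\mathbb E^{\pi_{\theta_e}}\delta_{t+i}$. Splitting this sum at $H=\lceil V\log T\rceil$ gives $\mathrm{Reg}_T\le H\mathcal G+2V(H+V)$. This is the logarithmic factor mentioned in Section 4.

### C.2 Model error over short horizons

**Lemma 1.** *For every $k$, $\mathsf{TV}_k\le\sqrt{8A^kI_k}$.*

*Proof.* We have $(F_\star-F_\theta)_+\le2\sqrt{F_\star}\,|\sqrt{F_\star}-\sqrt{F_\theta}|$. By Cauchy–Schwarz,

$$\mathsf{TV}_k\le2\Big(\int F_\star\,\frac{\sum_\theta p(\theta)\pi_\theta^2}{\bar\pi}\Big)^{1/2}(2I_k)^{1/2}.$$

The fraction is at most $1$, and $\int F_\star=A^k$. ∎

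### C.3 Model error over long horizons

**Lemma 2.** *Under Assumption 1, let $k>\ell\ge1$ and $q=\ell+1$. Then*

$$\mathsf{TV}_k\le\mathsf{TV}_{k-1}+\frac qT+4qK\rho^{\ell-1}+12q^{3/2}\sqrt{KA^\ell(1+\log T)\,I_k}.$$

*Proof.* Write $x=uw$ with $|w|=\ell$, and split $P_\theta=\varepsilon\nu+\rho\widetilde P_\theta$. A superscript $\nu$ or $\mu$ on a word density gives the law of its first state. A tilde means that the transitions use $\widetilde P_\theta$.

*Step 1: Renewal identity.* Put $B_\theta(v)=\varepsilon\rho^{|v|-1}\widetilde F^\nu_\theta(v)$. Consider the $\ell$ transitions that enter the letters of $w$. Splitting by the last of these that draws from $\nu$ gives

$$F_\theta(x)=\sum_{j=k-\ell}^{k-1}F_\theta(x_{1:j})B_\theta(x_{j+1:k})+E_\theta(x).\tag{7}$$

Here $E_\theta$ is the contribution with no such draw. Bounding its first transition by $\rho\widetilde P_\theta\le K\mu$ gives

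$$0\le E_\theta(x)\le K\rho^{\ell-1}F_\theta(u)\widetilde F^\mu_\theta(w).$$

Where $F_\star(x)>0$, define

$$f_\theta(x)=1-\sum_{j=k-\ell}^{k-1}\frac{F_\star(x_{1:j})}{F_\star(x)}B_\theta(x_{j+1:k}).$$

For fixed $\theta$ and $w$, this is a linear function of

$$\phi(x)=\big(F_\star(x_{1:j})/F_\star(x)\big)_{j=k-\ell}^k\in\mathbb R^q .$$

The vector $\phi(x)$ does not depend on $\theta$. By (7),

$$(F_\star-F_\theta)_+(x)\le F_\star(x)f_\theta(x)_++\sum_{j=k-\ell}^{k-1}(F_\star-F_\theta)_+(x_{1:j})\,B_\theta(x_{j+1:k}).$$

Draw $\theta\sim p$ and then $X_0\sim\pi_\theta F_\star$. Integrate the last inequality using (4). Since $\sum_j\varepsilon\rho^{k-j-1}\le1$, we obtain

$$\mathsf{TV}_k\le\mathbb Ef_\theta(X_0)_++\mathsf{TV}_{k-1}.\tag{8}$$

*Step 2: Labels.* Assumption 1 gives $F_\star(x)/F_\star(u)\le KF^\mu_\star(w)$. Give $x$ the label $z=(w,i)$, where the integer $i\ge0$ is determined by

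$$\tfrac12c(z)<F_\star(x)/F_\star(u)\le c(z),\qquad c(z)=2^{-i}KF^\mu_\star(w).$$

Let $g_\theta$ be the density of the label under $\pi_\theta F_\star$, and put $\bar g=\sum_\theta p(\theta)g_\theta$. Since $\pi_\theta(uw)\le\pi_\theta(u)$, integrating over $u$ gives the first relation below. The second follows from (4):

$$g_\theta(z)\le c(z),\qquad\int c(z)\,dz=2KA^\ell.\tag{9}$$

Put $\omega_\theta(z)=2K\rho^{\ell-1}\widetilde F^\mu_\theta(w)/c(z)$. In expectations, $z$ will denote the label of $X_0$. Using $F_\star(x)\le c(z)F_\star(u)$ and (4), we get

$$\mathbb E\,\omega_\theta(z)\le2K\rho^{\ell-1}.\tag{10}$$

*Step 3: Comparison with likelihood ratios.* Let $\lambda_j=F_\theta(x_{1:j})/F_\star(x_{1:j})$ and $\xi_\theta(x)=\max_{k-\ell\le j\le k}|\sqrt{\lambda_j}-1|$. We claim that

$$\min(1,|f_\theta(x)|)\le6\xi_\theta(x)+2\omega_\theta(z).\tag{11}$$

We may assume $\xi=\xi_\theta(x)\le1/6$. Dividing (7) by $F_\star(x)$ gives

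$$\lambda_k=\bar\lambda\,(1-f_\theta(x))+E_\theta(x)/F_\star(x).$$

Here $\bar\lambda$ is a weighted average of $\lambda_{k-\ell},\dots,\lambda_{k-1}$, and the last term lies in $[0,\lambda_{k-\ell}\,\omega_\theta(z)]$. All of these $\lambda$'s lie in $[(1-\xi)^2,(1+\xi)^2]$. The ratio of the two endpoints is at most $1+6\xi\le2$. Solving for $f_\theta(x)$ proves (11).

*Step 4: Spanning by resampled histories.* The marginal law of $X_0$ is $\bar\pi F_\star$. Given $(\theta,X_0)$, draw $X_1,X_2,\dots$ independently from $\bar\pi F_\star$ conditioned on the label $z$. Given $z$ alone, $X_0,X_1,\dots$ are then i.i.d.

Say that a vector is *spanned* by a list if it is a combination of at most $q$ members, with coefficients in $[-1,1]$. In any finite list in $\mathbb R^q$, all but at most $q$ members are spanned by the others. To see this, choose from the list a basis of its span with maximal volume, and apply Cramer's rule.

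Let $\sigma$ be the first $n$ for which $\phi(X_0)$ is spanned by $\phi(X_1),\dots,\phi(X_n)$. Exchangeability gives

$$\Pr(\sigma>n\mid z)\le\frac q{n+1},\qquad\text{and hence}\qquad\mathbb E[\sigma\wedge T\mid z]\le q(1+\log T).\tag{12}$$

All the $X_i$ share the suffix $w$, and $f_\theta\le1$. Linearity in $\phi$, (11) and Cauchy–Schwarz therefore give

$$f_\theta(X_0)_+\le\mathbf 1\{\sigma>T\}+2q\,\omega_\theta(z)+6\Big(q\sum_{i=1}^{\sigma\wedge T}\xi_\theta(X_i)^2\Big)^{1/2}.\tag{13}$$

*Step 5: Averaging.* Put $s_\theta(z)=\mathbb E[\xi_\theta(X_1)^2\mid\theta,z]$ and $\bar\sigma=\mathbb E[\sigma\wedge T\mid X_0]$. Given $(\theta,X_0)$, the variable $\sigma\wedge T$ is a bounded stopping time for an i.i.d. sequence, and its mean is $\bar\sigma$. By Wald's identity, the sum in (13) has conditional mean $\bar\sigma s_\theta(z)$. By Cauchy–Schwarz,

$$\Big(\mathbb E\sqrt{\bar\sigma s_\theta(z)}\Big)^2\le\mathbb E\Big[\bar\sigma\,\frac{c(z)}{\bar g(z)}\Big]\cdot\mathbb E\Big[s_\theta(z)\,\frac{\bar g(z)}{c(z)}\Big].$$

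The first factor is at most $2KA^\ell q(1+\log T)$, by (9) and (12). Since $g_\theta\le c$, the second factor is at most

$$\sum_\theta p(\theta)\int\bar g\,s_\theta=\sum_\theta p(\theta)\int\bar\pi F_\star\,\xi_\theta^2\le\sum_{j=k-\ell}^k2I_j\le2qI_k .$$

Take expectations in (13), using Jensen's inequality for the last term and (10), (12) for the others. Substituting into (8) completes the proof. ∎

### C.4 Proof of the main regret bound (Theorem 1)

The planning claims are Proposition 1. For each part we find $\Gamma$ and $\alpha$ for Proposition 2.

For part (a), set $\rho=1$ in the following definitions. Put $\beta=\beta(\rho)$, $\kappa=\max(1,\gamma A)$, and

$$\ell=1+\Big\lceil\frac{\log(T/\Lambda)}{\log(A/(\gamma\rho^2))}\Big\rceil=O(\log T).$$

With $y=A/(\gamma\rho^2)$, we have $\gamma\rho=(A/\rho)/y$ and $\gamma A=(A/\rho)^2/y$. It follows that

$$(\gamma\rho)^{\ell-1}\le(T/\Lambda)^{\beta-1},\qquad\kappa^{\ell-1}\le A\,(T/\Lambda)^{2\beta-1}.\tag{14}$$

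Lemma 1 and (5) give

$$\sum_{k\le\ell}\gamma^{k-1}\mathsf{TV}_k\le\ell\sqrt{8A\kappa^{\ell-1}I}.\tag{15}$$

**Part (a).** Use $\mathsf{TV}_k\le1$ for $k>\ell$ in (6). We may take $\Gamma=8V^2\ell^2A\kappa^{\ell-1}$ and $\alpha=V\gamma^\ell$. Proposition 2 and (14) give the claim.

**Part (b).** Iterate Lemma 2, starting from Lemma 1 at length $\ell$. For $k>\ell$ this gives

$$\mathsf{TV}_k\le k\Big(\frac qT+4qK\rho^{\ell-1}+12q^{3/2}\sqrt{KA^\ell(1+\log T)I_k}\Big).$$

We also have

$$\sum_{k>\ell}k\gamma^{k-1}\le qV^2\gamma^\ell,\qquad\sum_{k>\ell}k\gamma^{(k-1)/2}\le4qV^2\gamma^{\ell/2}.$$

Combining these with (5), (6) and (15), we may take

$$\Gamma=O\big(q^5V^4KA\,\kappa^{\ell-1}\log T\big),\qquad\alpha=q^2V^2\big(T^{-1}+4K(\gamma\rho)^{\ell-1}\big).$$

Again Proposition 2 and (14) give the claim.

**Part (c).** Let $H=\lceil V\log T\rceil$, and let $V^\pi_{\theta,H}$ be the value truncated after $H$ rounds. For $|x|\le H$, the density $F_\theta(x)$ is a linear combination of the functions

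$$\theta\mapsto b^\theta_h(s)\,\theta_1^{n_1}\cdots\theta_D^{n_D},\qquad s\in\mathcal S,\quad 0\le n_i\le3H.$$

The same is therefore true of $V^\pi_{\theta,H}$, for each fixed $\pi$. Hence the matrix

$$M_{\theta\theta'}=V^{\pi_{\theta'}}_{\theta,H}-V^{\pi_{\theta'}}_{\star,H}$$

has rank at most $|\mathcal S|(3H+1)^D\le\mathsf r$, where $\mathsf r=|\mathcal S|(7V\log T)^D$.

The trace of a matrix is at most its Frobenius norm times the square root of its rank. Applying this to the entries $\sqrt{p(\theta)p(\theta')}\,M_{\theta\theta'}$ gives

$$\Big(\sum_\theta p(\theta)M_{\theta\theta}\Big)^2\le\mathsf r\sum_{\theta,\theta'}p(\theta)p(\theta')M_{\theta\theta'}^2\le2\mathsf rV\sum_k\gamma^{k-1}I_k\le2\mathsf rV^2I.$$

The middle step uses Cauchy–Schwarz over $k$, and the fact that squared total variation is at most twice squared Hellinger distance. The last step is (5). Truncation costs at most $V\gamma^H\le V/T$. So we may take $\Gamma=2\mathsf rV^2$ and $\alpha=V/T$. ∎

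### C.5 Proof of the lower bound (Theorem 2)

By (3), $\mathrm{Reg}_T\ge\mathbb E\sum_{t\le T}\delta_t$ under either reading of $\pi_t$. Name two of the actions $0$ and $1$. First suppose that $\gamma A>1$.

*Step 1: Keys.* Let $L$ be the largest integer with $L\,(A/(\gamma\rho^2))^L\le T$. Put

$$m=\lceil\log_A(2L)\rceil,\qquad\Delta=\rho^L/8.$$

The *marker* is the action word $1\,0^m$. A *key* is a word of length $L$ that starts with $1$, ends with the marker, and contains no other occurrence of the marker. Let $\Theta$ be the set of keys and $M=|\Theta|$.

The word $1\,v\,1\,0^m$ of length $L$ is a key whenever $v$ avoids $0^m$. By a union bound, at least half of all $v$ do so. Thus

$$A^L/(4A^3L)\le M\le A^L.$$

*Step 2: The POMDP.* In model $\theta$, the state holds two counters $(i,j)$, initially $(0,0)$. They are the lengths of the longest prefixes of $\theta$ and of the marker, respectively, that are suffixes of the actions since the last reset. After an action, the counters are updated with probability $\rho$. Otherwise they are reset to $(0,0)$.

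Each state also holds a fresh uniform variable $U\in[0,1]$. With $c_0=\Delta\rho^{-(m+1)}\le1/8$, the reward is

$$\mathbf 1\Big\{U\le\tfrac12-c_0\mathbf 1\{j=m+1\}+\tfrac14\mathbf 1\{i=L,\ j=m+1\}\Big\}.$$

Only three thresholds occur, so $U$ can be stored as one of four cells. There are then $4(L+1)(m+2)$ states. The reward function is the same for all $\theta$, and the resets give the Doeblin condition. The observation is constant.

Call round $t$ a *trial* if $a_{1:t}$ ends with the marker. The trial is a *success* if $a_{1:t}$ ends with $\theta$, and a *failure* otherwise. Its *window* is the last $L$ rounds for a success and the last $m+1$ rounds for a failure.

Windows of distinct trials are disjoint. Indeed, a window starts with $1$. If it contained the end of an earlier marker, it would contain that whole marker, which is excluded.

For fixed actions, the reward after a trial depends only on its own $U$ and on the resets in its window. All other rewards depend only on their own $U$. The rewards are therefore independent, and $R_{t+1}$ is Bernoulli with mean $\frac12+g_t$, where

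$$g_t=\Delta\ \text{ at a success},\qquad g_t=-\Delta\ \text{ at a failure},\qquad g_t=0\ \text{ otherwise}.$$

Since the likelihood factorizes, the same conditional laws hold for adaptive actions. In particular, the values do not depend on whether the filter uses past rewards.

*Step 3: Costs.* Let $W_t$ be the maximum of $\sum_{i\ge0}\gamma^ig_{t+1+i}$ over continuations of $a_{1:t}$. Then

$$\delta_t=\gamma\,(W_{t-1}-g_t-\gamma W_t).$$

Put $\overline W=\Delta/(1-\gamma^L)$. Successes are at least $L$ rounds apart, and repeating the key produces no failures. Hence $\gamma^{L-1}\overline W\le W_t\le\overline W$. After a trial, the next success takes at least $L$ rounds, so the lower bound is then an equality. This has two consequences.

- Each failure has $\delta_t\ge\gamma\Delta$.
- If rounds $t,\dots,t+L-1$ contain no success, then

$$\sum_{i<L}\delta_{t+i}\ge\sum_{i<L}\gamma^i\delta_{t+i}\ge\gamma\big(W_{t-1}-\gamma^LW_{t+L-1}\big)\ge(1-\gamma)\gamma^L\Delta.$$

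*Step 4: Testing.* Let $n=\lfloor M/(144\Delta^2)\rfloor$. Stop at the $n$th trial or at round $T$, whichever comes first. Let $N_\theta$ count the trials up to that time that end with the key $\theta$.

Let $\mathbb P_0$ be the law under which every trial has $g_t=-\Delta$. Since $\sum_\theta N_\theta\le n$, some key has $\mathbb E_0N_\theta\le n/M$. For this key, the chain rule for the stopped laws gives

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le\mathrm{kl}\big(\tfrac12-\Delta,\tfrac12+\Delta\big)\,\mathbb E_0N_\theta\le18\Delta^2n/M\le1/8.$$

By the Markov and Pinsker inequalities, for large $T$,

$$\mathbb P_\theta(N_\theta\le n/2)\ge1-2/M-1/4\ge1/2.$$

On this event there are two cases. If $n$ trials occur by round $T$, at least $n/2$ of them are failures. Otherwise there are at most $n/2$ successes by round $T$. Our choice of $L$ gives $\lfloor T/L\rfloor\ge n\gamma^{-L}$, so at least $n\gamma^{-L}/2$ disjoint blocks of $L$ rounds contain no success.

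In both cases Step 3 gives $\sum_{t\le T}\delta_t\ge\gamma(1-\gamma)\Delta n/2$. Therefore

$$\mathrm{Reg}_T\gtrsim\frac M\Delta\gtrsim\frac{(A/\rho)^L}L\gtrsim\frac{T^{\beta(\rho)}}{\log^2T}.$$

The last step uses $L=O(\log T)$ and $(A/(\gamma\rho^2))^L\gtrsim T/\log T$, which follows from the maximality of $L$.

*Step 5: The case $\gamma A\le1$.* Take $\Theta=\{0,1\}$. Let the state record whether the last action equaled $\theta$, with the record erased with probability $1-\rho$. Raise the reward threshold from $1/2$ by $\Delta/\rho$ when the record is present. This is a Bernoulli bandit in which action $\theta$ has advantage $\Delta$, and $\delta_t=\gamma\Delta\,\mathbf 1\{a_t\ne\theta\}$.

Take $\Delta=c_1/\sqrt T$ with $c_1$ small. The two models then have KL divergence $O(c_1^2)$ over $T$ rounds, so their total variation distance is at most $1/2$. At each round, their two probabilities of $\{a_t\ne\theta\}$ sum to at least $1/2$. One of the models therefore has regret at least $\gamma\Delta T/4\gtrsim\sqrt T$. ∎
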